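# Exact Neighbors of Randomly Shifted Queries: Private Euclidean Nearest Neighbor Search in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Secure protocols for all nearest neighbors in high dimension take essentially quadratic time when they are exact. Approximate search is faster, but its choice among the acceptable answers can itself disclose information. We show that, for Euclidean data with bounded integer coordinates, approximate search can be made to return the *exact* answer to a randomly shifted query. For every fixed $\varepsilon\in(0,1]$ there is $\beta=\Omega(\varepsilon^{1/3}/\log(2/\varepsilon))$ for which the following holds, for arbitrary data in any dimension $d$. Assuming oblivious transfer, two semi-honest parties with $n$ records can find $k$ neighbors of each record of one party with $\tilde O(d\sqrt k\,n^{2-\beta})$ work. That party's view can be simulated from one exact nearest neighbor query per record. The error in each distance is, with high probability, at most $\varepsilon r$, where $r$ is a bound on the party's own local $k$-th neighbor distance. Without such a bound, a factor $1+\varepsilon$ costs $O(\log\log\Delta)$ further one-bit queries per record, where $\Delta$ bounds the diameter of the domain. The proof reduces exact search at Gaussian-shifted queries to ordinary approximate search, using a dimension-free square-root bound on the number of near ties in a Gaussian linear objective.

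## 1 Introduction

Organizations that cannot pool their records may still need to know, for each record, its nearest neighbors in the combined data. Shaneck, Kim and Kumar [26] gave a secure protocol for this task and built outlier detection, clustering and classification on it. Their protocol uses a quadratic number of secure operations. They closed by asking whether approximate nearest neighbor search could give a faster private computation.

The difficulty lies in the output. Any fast approximate algorithm can be run inside a secure computation, which hides everything except its answer. But the neighbor that it chooses depends on hash buckets, cluster centers or graph edges, and these depend on other records. One could require the answer to be simulatable from the exact answer to the same query [12]. For neighbor identifiers this forces the algorithm to be exact (Proposition 1). Exact search in high dimension needs essentially quadratic time under the Strong Exponential Time Hypothesis (SETH) [3, 24].

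In this paper we keep the answer exact and move the query. A point $x$ with search radius $r$ is replaced by $x+z$, where the coordinates of $z$ are Gaussian with standard deviation $\varepsilon r/(8\sqrt{\ln n})$. In high dimension $z$ can be much longer than $r$. Even so, the exact neighbors of $x+z$ are neighbors of $x$ up to error $\varepsilon r$. Since $z$ does not depend on the other party's data, the querier learns only what an exact search service would have told it about a point of its own choosing. Our main finding is that these exact neighbors can be computed in truly subquadratic time.

We prove three results. They concern Euclidean distance, bounded integer coordinates and fixed $\varepsilon$. None restricts the dimension or the distribution of the data.

1. **Exact search at shifted queries reduces to approximate search** (Theorem 1). If $(1+2^{-15}\varepsilon)$-approximate search saves a factor $n^{\gamma}$ over brute force, with $\gamma\le1/2$, then exact search at shifted queries saves $n^{\gamma/12}/\sqrt k$. The shifts are independent of the input and are shared among queries. Each query must either come with a bound $r$ on its $k$-th neighbor distance or be restricted to a ball determined by $r$. There is also a converse reduction (Section 5.3).

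2. **A subquadratic private protocol** (Theorems 2 and 3). Assuming oblivious transfer, we obtain a semi-honest protocol with error $\varepsilon r$ that reveals one exact query per point. A second protocol needs no radius, achieves the factor $1+\varepsilon$, and uses $O(\log\log\Delta)$ additional one-bit queries per point.

3. **A square-root law for near ties** (Theorem 4). Give $N$ separated vectors arbitrary costs and add a Gaussian linear function. In expectation only $N^{1/2+O(\eta)+o(1)}$ of them come within $\eta\sqrt{\ln N}$ of the minimum, in units of the separation times the standard deviation. The exponent $1/2$ is optimal.

We know of no earlier truly subquadratic $(1+\varepsilon)$-approximate protocol, for arbitrary data in arbitrary dimension, whose leakage is bounded by a few exact queries per point. The result is asymptotic: the saving in the exponent is very small, and we make no claim of practical speed.

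Section 2 gives the definitions and the tools we use. Section 3 presents the algorithm and its security, and Section 4 its applications. Section 5 proves the square-root law and the running time. Section 6 discusses related work, and Section 7 concludes.

## 2 Overview

### 2.1 Problem Description

Parties $A$ and $B$ hold collections $X$ and $Y$ of records. A record is a point of $U=\{0,\dots,2^w-1\}^d$ with a unique identifier. Different records may occupy the same point. Let $S=X\cup Y$ and $n=|S|\ge3$. Let $\Delta$ be the least power of two that is at least the diameter of $U$. The sizes of $X$ and $Y$ are public, as are $d$, $w$, $k<n$ and $\varepsilon$.

An **exact query** is a pair $(q,R)$ with $q\in\mathbb R^d$ and $R\in[0,\infty]$. Its answer is the set of identifiers of the $k$ records nearest to $q$ among those within distance $R$. If there are fewer than $k$ such records, all are returned. Ties are broken by identifier. The case $R=\infty$ is ordinary $k$-nearest neighbor search.

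We write $\rho_j(x)$ for the distance from $x$ to its $j$-th nearest record. When we seek the neighbors of a record $x$, that record is left out both of the answer and of $\rho_j(x)$.

Throughout, $\varepsilon\in(0,1]$ is a constant and $\lambda$ is the security parameter. The notation $\tilde O$ hides factors polynomial in $\lambda$, $w$ and $\log(nd)$.

### 2.2 Definitions

Put $\sigma_0=\varepsilon/(8\sqrt{\ln n})$. A **shift** $\zeta$ is obtained by drawing $\zeta^\circ\sim N(0,\sigma_0^2I_d)$ and rounding it to a dyadic grid fine enough that

$$|\zeta-\zeta^\circ|\le\sigma_0/\Delta. \tag{1}$$

A shift can be sampled with $\tilde O(1)$ bits per coordinate in time $\tilde O(d)$, up to a statistical error that we absorb in the $2^{-\lambda}$ terms below.

A **request** consists of a point $x\in U$, a power of two $r\in[1,2\Delta]$, and a cap $T$. There are two kinds.

- A *capped* request has $T=2r^2$.
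- An *uncapped* request has $T=\infty$ and must satisfy $\rho_k(x)\le r$.

Given a shift, put $z=r\zeta$. The **shifted query** of the request is the exact query $(x+z,\sqrt{|z|^2+T})$. Define

$$D(y)=|x+z-y|^2-|z|^2=|x-y|^2+2\langle z,x-y\rangle .$$

The answer then consists of the $k$ records with smallest $D$ among those with $D\le T$.

We call $\zeta$ **good for $x$** if $2|\langle\zeta,u-u'\rangle|\le\varepsilon|u-u'|$ for all $u,u'\in S\cup\{x\}$.

**Lemma 1.** *A shift is good for $x$ with probability at least $1-n^{-5/2}$. If it is good, then:*

*(i) every record satisfies $\big|D(y)-|x-y|^2\big|\le r|x-y|$;*

*(ii) if $\rho_k(x)\le r$, then at least $k$ records have $D\le2r^2$, and if at least $k$ records have $D\le2r^2$, then $\rho_k(x)\le2r$;*

*(iii) if the answer has $k$ records, then for each $j\le k$ the $j$-th closest of them to $x$ is within distance $\rho_j(x)+\varepsilon r$ of $x$.*

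**Proof.** For each of at most $n^2$ pairs, the event $|\langle\zeta^\circ,u-u'\rangle|>3\sigma_0\sqrt{\ln n}\,|u-u'|$ has probability at most $n^{-9/2}$. Rounding adds at most $\sigma_0|u-u'|$, and $4\sigma_0\sqrt{\ln n}=\varepsilon/2$. This gives the probability bound.

Part (i) is immediate from goodness, and (ii) follows from (i). For (iii), suppose that $y$ is returned and $y'$ is not. Then $D(y)\le D(y')$, so

$$|x-y|^2-|x-y'|^2\le2\langle z,y-y'\rangle\le\varepsilon r\,(|x-y|+|x-y'|).$$

Hence $|x-y|\le|x-y'|+\varepsilon r$. If the true $j$ nearest records are all returned, (iii) is trivial. Otherwise take $y'$ to be one that is omitted. ■

### 2.3 Primitives

#### 2.3.1 Approximate Search

Consider $b$ points in dimension $d$ with $\tilde O(1)$-bit coordinates. Approximate search with accuracy $\alpha$ returns, for each query and with probability at least $2/3$, a point whose distance is at most $1+\alpha$ times the minimum. Let $0<\gamma\le1/2$.

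*Batch search has saving $\gamma$* if $b$ queries can be answered in time $\tilde O(db^{2-\gamma})$. Alman, Chan and Williams [2, Theorem 1.5] achieve $\gamma=\Omega(\alpha^{1/3}/\log(1/\alpha))$.

*Online search has saving $\gamma$* if each query takes time $\tilde O(db^{1-\gamma})$ after $\tilde O(db^2)$ preprocessing. Locality-sensitive hashing achieves $\gamma=\Omega(\alpha)$ [17].

#### 2.3.2 Secure Computation of RAM Programs

Assume that oblivious transfer exists. Then a randomized RAM program with a public time bound $t$, at least its input length, can be privately computed by two semi-honest parties with total work $t\cdot\mathrm{poly}(\lambda,\log t)$ [14, 15, 21]. Each party's view can be simulated from its own input and output. As usual, input sizes are polynomial in $\lambda$.

#### 2.3.3 The Functional Santaló Inequality

Let $f,h:\mathbb R^d\to[0,\infty)$ be integrable, with $f$ even. If $f(v)h(u)\le e^{-\langle u,v\rangle}$ for all $u,v$, then [4, 6]

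$$\int f\int h\le(2\pi)^d. \tag{2}$$

### 2.4 Provable Security

We consider protocols in which only $A$ receives output. Such a protocol **reveals only $t$ exact queries per point** if there are polynomial-time simulators, with output computationally indistinguishable from the real views, as follows.

- The simulator for $B$ receives only $B$'s input.
- The simulator for $A$ receives $A$'s input and may make $t$ exact queries for each record of $X$.

The simulator chooses its query points, which need not lie in $U$. A party has the same freedom in the ideal model for exact search when it may substitute its input, as in the augmented semi-honest model [13]. Our notion is thus weaker than functional privacy [12], where the simulator receives the exact answer at $x$ itself. The following observation, in the manner of [8], shows that some weakening is necessary.

**Proposition 1.** *Suppose that an algorithm returns the identifier of a $c$-approximate nearest neighbor of $x$ with probability at least $1-\eta$ on every input. Suppose also that its output can be simulated, with distinguishing advantage at most $\eta'$, from $x$ and the identifier of the exact nearest neighbor. Then it returns the exact nearest neighbor with probability at least $1-\eta-2\eta'$, whenever $U$ has a point farther than $c\rho_1(x)$ from $x$.*

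**Proof.** Move every record except the nearest to such a point. The simulator's input is unchanged, so the probability of returning the nearest record changes by at most $2\eta'$. On the new data that record is the only acceptable answer. ■

## 3 Nearest Neighbor Algorithm

Fix

$$\alpha=2^{-15}\varepsilon,\qquad b=\lceil n^{1/12}\rceil,\qquad m=\lceil n^{1/2}\rceil .$$

The algorithm has three stages.

1. The records are divided into blocks of $b$ records, tightest blocks first.
2. Approximate search gives a lower bound on $D$ in each block. For the blocks that matter, its error is proportional to the radius of the block.
3. Blocks are scanned in order of their lower bounds until the answer is certified.

A block is scanned only if one of its records nearly qualifies for the answer. Section 5 shows that the shift makes such blocks rare.

### 3.1 Forming the Blocks

If $k\ge b$, then $\sqrt k\ge n^{\gamma/12}$, and linear scans already meet all our time bounds. So assume $k<b$. At each point of $U$, keep only the $k$ records with the smallest identifiers. This changes no answer, and afterwards no $b$ records coincide.

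Split the records arbitrarily into at most $\lceil n/m\rceil$ *chunks* of size at most $m$. In each chunk, repeat the following while at least $b$ records remain. Find a smallest ball that is centered at a remaining record and contains at least $b$ remaining records. Remove $b$ of those records as a **block**, and remember the center and radius of the ball. The records that remain at the end are *leftovers*.

Every block has radius at least 1. Its **scale** is the power of two $g$ such that the radius lies in $[g,2g)$. A **class** is the set of records in the blocks of one chunk and one scale. A chunk has at most $1+\log_2\Delta$ classes.

Call a family of points **$(g,b)$-sparse** if each member is at distance less than $g$ from at most $b$ members, itself included.

**Lemma 2.** *Every class of scale $g$ is $(g,b)$-sparse. There are $O(n^{7/12})$ leftovers, and the blocks can be formed in time $\tilde O(dn^{3/2})$.*

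**Proof.** Just before the first block of the class is removed, all records of the class are present and the smallest eligible ball has radius at least $g$. This gives sparseness. Each chunk has fewer than $b$ leftovers.

For the running time, keep for each record a sorted linked list of the remaining records in its chunk. A round reads $b$ entries of each list, and there are at most $m/b$ rounds. Including distances, sorting and deletions, a chunk costs $\tilde O(dm^2)$. ■

### 3.2 Bounding a Block

Applying approximate search directly to a block would give an error of order $\alpha r^2$ in $D$. This is too large when the block is much smaller than $r$. We therefore pull the query toward the block first.

Let $G$ be a block with center $a$ and scale $g$, and put $\mu=\min(1,g/r)$. For $y\in G$ write $u=y-a$ and define

$$\omega(y)=-(1/\mu-1)|u|^2-2\langle z,u\rangle,$$

$$Q(y)=\frac1\mu\,|\mu(x-a)-u|^2+\omega(y)-\min_G\omega .$$

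Then $Q\ge0$. Expanding the square gives

$$D(y)-Q(y)=(1-\mu)|x-a|^2+2\langle z,x-a\rangle+\min_G\omega, \tag{3}$$

which does not depend on $y$.

Choose a vector $p(y)$ of squared length $\mu(\omega(y)-\min_G\omega)$. This can be done exactly with $\tilde O(1)$ dyadic coordinates: expand the number in binary, and write each power of two as one square or as a sum of two equal squares. Then $\mu Q(y)$ is the squared Euclidean distance between

$$(\mu(x-a),\,0)\qquad\text{and}\qquad(u,\,p(y)).$$

The points $(u,p(y))$ depend on $\zeta$ and $r$ but not on $x$. Hence all requests with the same shift and radius query the same instance. This is why shifts are shared.

Approximate search on this instance returns $y_G\in G$ with

$$Q(y_G)\le(1+\alpha)^2\min_GQ. \tag{4}$$

We repeat the search $O(\lambda+\log n)$ times and keep the best result. Then (4) holds for all blocks and up to $n$ requests, except with probability $2^{-\lambda}/n^2$. Define

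$$\ell_G=D(y_G)-2\alpha Q(y_G).$$

**Lemma 3.** *If (4) holds, then $\ell_G\le D(y)$ for all $y\in G$. If the shift is good for $x$ and $\ell_G\le2r^2$, then*

$$D(y_G)\le\ell_G+104\,\alpha gr .$$

**Proof.** The first claim follows from (3), (4) and $(1+\alpha)^{-2}\ge1-2\alpha$.

For the second, note that $|u|<2g$ throughout $G$. Hence $0\le(1/\mu-1)|u|^2\le4gr$, both when $\mu=g/r$ and when $\mu=1$. Since the shift is good, $2\langle z,u\rangle$ varies by at most $4gr$ over $G$. So $\omega$ varies by at most $8gr$.

Let $y=y_G$ and $\rho=|x-y|$. From $\mu(x-a)-u=\mu(x-y)-(1-\mu)u$ we get

$$Q(y)\le2\mu\rho^2+2(1/\mu-1)|u|^2+8gr\le2\mu\rho^2+16gr. \tag{5}$$

By Lemma 1(i), $D(y)\ge\rho^2-r\rho\ge(\rho^2-r^2)/2$. Using (5), $\ell_G\le2r^2$, $\mu\le1$ and $\alpha\le1/16$, we obtain

$$\frac{\rho^2-r^2}{2}\le\ell_G+2\alpha Q(y)\le2r^2+\frac{\rho^2}4+2gr .$$

Thus $\rho^2\le10r^2+8gr$. Since $\mu\le g/r$ and $\mu\le1$, it follows that $\mu\rho^2\le18gr$. Now (5) gives $Q(y)\le52gr$. ■

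### 3.3 Nearest Neighbor Search

**Algorithm 1: Exact search at shifted queries**

*Input:* the records $S$ and at most $n$ requests.

1. Split the requests into at most $\lceil n/b\rceil$ consecutive groups of size at most $b$. Draw an independent shift for each group.
2. Form the blocks.
3. For each group, each radius and each block $G$, run batch approximate search to obtain $y_G$ and $\ell_G$ for the requests of that group and radius.
4. For each request:
   - (a) Evaluate $D$ on the leftovers.
   - (b) Visit the blocks in increasing order of $\ell_G$. Let $\tau$ be the minimum of $T$ and the $k$-th smallest value of $D$ among the records scanned so far, leftovers included. (That value is $\infty$ if there are fewer than $k$.) If $\ell_G>\tau$, stop. Otherwise *scan* $G$ by evaluating $D$ on all its records.
   - (c) Output the first $k$ scanned records with $D\le T$, ordered by $D$ and then by identifier.

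Let $\tau^*$ be the minimum of $T$ and the $k$-th smallest value of $D$ over all records.

**Lemma 4.** *If (4) holds for every block, then the output is the exact answer to the shifted query, whatever the shift. A block is scanned only if $\ell_G\le\tau^*$.*

**Proof.** We always have $\tau\ge\tau^*$, so every block with $\ell_G\le\tau^*$ is scanned. By Lemma 3, these blocks and the leftovers contain every record with $D\le\tau^*$. Once they have been scanned, the answer is among the scanned records and $\tau=\tau^*$. The next block, if there is one, stops the loop. ■

Exactness does not require a good shift. This matters for security, because the probability of a bad shift is only polynomially small.

**Theorem 1.** *Fix $\varepsilon\in(0,1]$ and let $\alpha=2^{-15}\varepsilon$. Let $S$ be any $n$ records in $U$.*

*(a) Suppose that batch search with accuracy $\alpha$ has saving $\gamma$. For any list of at most $n$ requests, Algorithm 1, cut off after a fixed number $\tilde O(d\sqrt k\,n^{2-\gamma/12})$ of steps, answers all the shifted queries exactly. It fails with probability at most $2^{-\lambda}$ over the shifts and its coins.*

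*(b) Suppose that online search with accuracy $\alpha$ has saving $\gamma$. Given $k$ and a single random shift, one can build a data structure of size $\tilde O(dn^{13/12})$ in time $\tilde O(dn^{3/2})$ with the following property. For any request chosen independently of the shift and the coins, it answers the shifted query exactly with probability at least $1-2^{-\lambda}$, in expected time $\tilde O(d\sqrt k\,n^{1-\gamma/12})$.*

Lemma 4 gives correctness. The time bounds are proved in Sections 5.1 and 5.2, which do not use the security results below.

### 3.4 Security Analysis

To leave a record $x$ out of its own answer, the program asks for $k+1$ neighbors, deletes $x$ if it is present, and keeps at most the first $k$. This is the exact answer on $S\setminus\{x\}$.

As in [26], party $A$ can use its local neighbors to bracket the search. Any $k$ other records of $X$ give a valid radius for $x$, and this radius does not depend on $Y$.

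**Theorem 2.** *Assume oblivious transfer. For each fixed $\varepsilon\in(0,1]$ there are $\beta=\Omega(\varepsilon^{1/3}/\log(2/\varepsilon))$ and a semi-honest protocol with total work $\tilde O(d\sqrt k\,n^{2-\beta})$ that behaves as follows. For each $x\in X$, party $A$ supplies a power of two $r_x\in[1,\Delta]$ such that at least $k$ other records of $X$ lie within distance $r_x$ of $x$. It receives $k$ identifiers for each $x$.*

*(i) The protocol reveals only one exact query per point, and that query has $R=\infty$.*

*(ii) With probability at least $1-n^{-3/2}-\mathrm{negl}(\lambda)$, for all $x\in X$ and $j\le k$, the $j$-th closest returned record is within distance $\rho_j(x)+\varepsilon r_x$ of $x$.*

**Proof.** Run Algorithm 1 on the uncapped requests $(x,r_x)$, with the batch search of [2] and the cutoff of Theorem 1(a). The requests are valid for $k+1$ neighbors, since $x$ itself is a record. Evaluate this program with the protocol of Section 2.3.2, giving output only to $A$. The work bound and the simulator for $B$ are immediate.

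The simulator for $A$ draws the shifts as in step 1 and makes the exact query $(x+r_x\zeta,\infty)$ for each $x$. By Theorem 1(a), for every $Y$, the joint distribution of these answers is within statistical distance $2^{-\lambda}$ of the program's output. The simulator passes them to the simulator of the RAM protocol. This proves (i).

Part (ii) follows from Lemma 1 and a union bound over $X$. ■

The local radius may greatly exceed $\rho_k(x)$ if $B$ has many records near $x$. A short binary search removes the dependence on it.

**Theorem 3.** *Assume oblivious transfer, and let $t=\lceil\log_2(1+\log_2\Delta)\rceil$. For each fixed $\varepsilon\in(0,1]$ there is a semi-honest protocol that needs no radii and has a work bound of the same form as in Theorem 2, with the following properties.*

*(i) It reveals only $t+1$ exact queries per point. From each of the first $t$, the simulator uses only whether the answer has $k$ records.*

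*(ii) With probability at least $1-(t+1)n^{-3/2}-\mathrm{negl}(\lambda)$, it returns $k$ records for every $x\in X$, and the $j$-th closest is within distance $\rho_j(x)+\varepsilon\rho_k(x)$ of $x$. In particular, all are within $(1+\varepsilon)\rho_k(x)$.*

**Proof.** Use shifts with parameter $\varepsilon/4$. Say that a radius *succeeds* for $x$ if the capped request with that radius returns $k$ records. Declare that $1/2$ fails and $\Delta$ succeeds. In at most $t$ rounds, binary search over the powers of two finds an $r$ that succeeds while $r/2$ fails. The output is the answer to the capped request with radius $2r$.

All points proceed in parallel, and each round uses fresh shifts. Theorem 1(a) therefore applies to each round, conditionally on the earlier ones. We evaluate the whole program securely, as before. The simulator for $A$ runs the same binary search using exact queries. This proves (i).

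For (ii), suppose that every shift is good for the points that use it. Lemma 1(ii) gives $\rho_k(x)\le2r$, which also holds trivially if $r=\Delta$. So the final answer has $k$ records, and by Lemma 1(iii) its error is at most $\varepsilon r/2$.

If $r>1$, the failure at $r/2$ gives $\rho_k(x)>r/2$, so the error is at most $\varepsilon\rho_k(x)$. The same conclusion holds if $r=1$ and $\rho_k(x)\ge1$. In the remaining case, $r=1$ and $\rho_k(x)=0$. The returned records are then within distance $1/2$ of $x$, so they coincide with $x$. ■

For 32-bit coordinates in up to a million dimensions, $t\le6$.

## 4 Applications

### 4.1 kNN Classification

Suppose that records carry labels. Let $A$ hold up to $n$ private query points, each with a radius certified by $k$ of its own records. The program of Theorem 2 can compute the majority label of each answer and output only that label. The result is the prediction of the exact kNN classifier at $x+z$. The proof of Theorem 2 then simulates $A$'s view from one call to that classifier per query point. Neither identifiers nor class counts are released.

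### 4.2 LOF Outlier Detection and SNN Clustering

If both parties submit requests, the program obtains a neighbor list for every record. It can then compute the simplified Local Outlier Factor (LOF) scores used in [26] in $\tilde O(dnk)$ further steps. It can compute the Jarvis–Patrick shared nearest neighbor (SNN) clusters in $\tilde O(nk^2)$ further steps. The lists stay inside the secure computation, and only the final scores or cluster labels are released.

These outputs are computed from the shifted lists. Both LOF and SNN can be sensitive to the replacement of one neighbor. We therefore do not claim that the outputs are close to those of the unshifted lists, or that they can be simulated from them.

## 5 Complexity Analysis

### 5.1 Counting Near Ties

Lemma 3 leaves an error of order $\alpha gr$. Between two records at distance $g$, the shift changes the difference in $D$ by only about $\varepsilon gr/\sqrt{\ln n}$. The error is thus of order $\sqrt{\ln n}$ standard deviations, and we cannot expect the best record to be isolated. We show instead that its competitors form a polynomially small fraction of the data.

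The first step bounds the probability that a separated set looks flat in a random direction.

**Lemma 5.** *Let $E\subset\mathbb R^d$ be a nonempty set of at most $n$ points with pairwise distances at least $g$. Let $y_0\in\mathbb R^d$, $\delta>0$ and $v\sim N(0,I_d)$. Then*

$$\Pr\big[\,|\langle v,y-y_0\rangle|\le\delta\text{ for all }y\in E\,\big]\le\frac2{|E|}\exp\!\Big(\frac{\delta\sqrt{8\ln n}}g\Big).$$

**Proof.** Let $K$ be the set of vectors $v$ in the event, and note that $K=-K$. Put $s=\sqrt{8\ln n}/g$ and $c_y=s(y-y_0)$. Define

$$f(v)=\mathbf 1_K(v)\,e^{-|v|^2/2},\qquad h(u)=e^{-s\delta}\max_{y\in E}e^{-|u-c_y|^2/2}.$$

For $v\in K$ and $y\in E$,

$$\tfrac12|v|^2+\tfrac12|u-c_y|^2\ge\langle v,u-c_y\rangle\ge\langle v,u\rangle-s\delta .$$

Thus $f(v)h(u)\le e^{-\langle u,v\rangle}$, and (2) applies.

We have $\int f=(2\pi)^{d/2}\Pr[v\in K]$. To bound $\int h$ from below, integrate over the Voronoi cells of the points $c_y$, which are at least $sg$ apart. A standard Gaussian centered at $c_y$ crosses the bisector with any one other center with probability at most $\frac12e^{-s^2g^2/8}=\frac1{2n}$. It therefore stays in the cell of $c_y$ with probability at least $1/2$. Hence

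$$\int h\ge e^{-s\delta}(2\pi)^{d/2}\,|E|/2 .$$

Substituting in (2) proves the lemma. ■

**Theorem 4 (square-root law).** *Let $y_1,\dots,y_N\in\mathbb R^d$ be $(g,b)$-sparse, where $N\le n$, $g>0$ and $b\ge1$ are arbitrary. Let $F_i(z)=c_i+\langle y_i,z\rangle$ with arbitrary real $c_i$, and let $z\sim N(0,\sigma^2I_d)$. For $\delta>0$ and an integer $k\ge1$, call $i$ a **contender** if fewer than $k$ indices $j$ satisfy $F_j(z)<F_i(z)-\delta$. Then*

$$\mathbb E[\text{number of contenders}]\le e\sqrt{2kbN(1+\ln n)}\;\exp\!\Big(\frac{2\delta\sqrt{\ln n}}{\sigma g}\Big).$$

**Proof.** Write $\theta=\delta\sqrt{\ln n}/(\sigma g)$. First let $k=1$, and let $P_i$ be the probability that $i$ is a contender. If $z'$ is an independent copy of $z$, then $\sum_iP_i^2$ is the expected number of indices that are contenders at both $z$ and $z'$.

The vectors $\bar z=(z+z')/2$ and $v=(z-z')/2$ are independent, and $v\sim N(0,\frac{\sigma^2}2I_d)$. Condition on $\bar z$, and renumber so that $F_1(\bar z)\le\dots\le F_N(\bar z)$.

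Suppose that $j$ is a contender at both $\bar z+v$ and $\bar z-v$. For every $i\le j$ and both signs,

$$\pm\langle y_j-y_i,v\rangle\le\delta-\big(F_j(\bar z)-F_i(\bar z)\big)\le\delta .$$

By sparseness, a greedy choice finds at least $j/b$ points among $y_1,\dots,y_j$ with pairwise distances at least $g$. This choice depends only on $\bar z$. Apply Lemma 5 to these points, with $y_0=y_j$, the standard Gaussian $\sqrt2\,v/\sigma$, and tolerance $\sqrt2\,\delta/\sigma$. The conditional probability that $j$ is a contender at both points is then at most $(2b/j)e^{4\theta}$. Summing over $j$ and averaging over $\bar z$ gives

$$\sum_iP_i^2\le2b(1+\ln n)\,e^{4\theta}.$$

By the Cauchy–Schwarz inequality,

$$\sum_iP_i\le\sqrt{2bN(1+\ln n)}\;e^{2\theta}. \tag{6}$$

For $k>1$ we use the sampling argument of Clarkson and Shor [10]. Keep each index independently with probability $1/k$. A contender $i$ becomes a contender of the sample, in the sense of $k=1$, if it is kept and the at most $k-1$ indices with $F_j<F_i-\delta$ are not. This has probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{ek}$.

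The sample is $(g,b)$-sparse, and the expected square root of its size is at most $\sqrt{N/k}$. Applying (6) to the sample and multiplying by $ek$ proves the theorem. ■

The exponent $1/2$ cannot be lowered, even on a line. Take $y_i=i$, $c_i=i^2/(2N)$, $n=N$ and $\sigma=\delta=g=b=k=1$. Up to a term independent of $i$, we have $F_i(z)=(i+Nz)^2/(2N)$. There are therefore $\Omega(\sqrt N)$ contenders whenever $z\in[-3/4,-1/4]$, while the theorem gives $N^{1/2+o(1)}$.

### 5.2 Running Time

**Lemma 6.** *Fix $S$ and a request. There is a random variable $W\in[0,n]$, determined by $\zeta^\circ$, with $\mathbb EW=\tilde O(\sqrt k\,n^{29/32})$, such that the scanned blocks contain at most $W$ records whenever (4) holds for all blocks.*

**Proof.** Put $\sigma=r\sigma_0$ and

$$F(y)=\tfrac12|x-y|^2+\langle y,-r\zeta^\circ\rangle .$$

In each class of scale $g$, define contenders as in Theorem 4, with this objective and with $\delta=52\alpha gr+\sigma$. Let $C$ be the total number of contenders over all classes. Set $W=\min(n,bC)$ if the shift is good for $x$, and $W=n$ otherwise.

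Suppose that the shift is good and that (4) holds. Then $\tau^*\le2r^2$, by the cap for a capped request and by Lemma 1(ii) for an uncapped one. If $G$ is scanned, Lemmas 4 and 3 give

$$D(y_G)\le\tau^*+104\,\alpha gr .$$

By (1), for any two records, the difference of their values of $F$ and the difference of their values of $D/2$ agree to within $\sigma$. Thus $F(y)<F(y_G)-\delta$ implies $D(y)<D(y_G)-104\alpha gr\le\tau^*$. Fewer than $k$ records have $D<\tau^*$, so $y_G$ is a contender in its class. Different blocks give different contenders. Hence at most $C$ blocks are scanned, and $W$ has the stated property.

It remains to bound the expectation. Since $\sigma=\varepsilon r/(8\sqrt{\ln n})$ and $g\ge1$,

$$\frac{2\delta\sqrt{\ln n}}{\sigma g}\le\frac{832\,\alpha}{\varepsilon}\ln n+2\sqrt{\ln n}\le\frac{\ln n}{32}+O(1),$$

where we used $832/2^{15}<1/32$. There are $\tilde O(n/m)$ classes, each with at most $m$ records. Lemma 2, Theorem 4 and Lemma 1 give

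$$\mathbb EW\le\tilde O\Big(b\cdot\frac nm\cdot\sqrt{kbm}\cdot n^{1/32}\Big)+n\cdot n^{-5/2}=\tilde O\big(\sqrt k\,n^{29/32}\big).\qquad■$$

**Proof of Theorem 1.** (a) Forming the blocks takes time $\tilde O(dn^{3/2})$. Step 3 makes $\tilde O((n/b)^2)$ calls to batch search, each on at most $b$ queries and $b$ points in dimension $d+\tilde O(1)$. Together they cost

$$\tilde O(dn^2b^{-\gamma})=\tilde O(dn^{2-\gamma/12}).$$

This also covers building the instances, computing and sorting the bounds $\ell_G$, and scanning the leftovers.

For the remaining scans, let $V_i$ be the sum of the variables $W$ over the requests of group $i$. The $V_i$ are independent and lie in $[0,bn]$. Their sum $V$ has mean $\tilde O(\sqrt k\,n^{61/32})$. Since $e^s\le1+2s$ on $[0,1]$,

$$\mathbb E\,e^{V/(bn)}\le e^{2\,\mathbb EV/(bn)}.$$

By Markov's inequality, $V\le2\,\mathbb EV+(\lambda+2)bn$ except with probability $e^{-\lambda-2}$. Each scanned record costs $\tilde O(d)$, and $61/32\le2-\gamma/12$.

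Our bound on $\mathbb EV$ depends only on the public parameters, so the cutoff can be fixed in advance. The algorithm fails only if it reaches the cutoff, if (4) fails, or through the sampling error of the shifts. These events have total probability at most $2^{-\lambda}$.

(b) Use one shift, and build the online structures for every block and radius in advance. This takes time and space $\tilde O((n/b)\,db^2)=\tilde O(dn^{13/12})$, in addition to forming the blocks. A request spends $\tilde O((n/b)\,db^{1-\gamma})$ on lower bounds. By Lemma 6 it spends $\tilde O(d\sqrt k\,n^{29/32})$ in expectation on scans. A failure of (4) costs at most one full scan and has probability at most $2^{-\lambda}/n^2$. ■

### 5.3 Limits on Optimization

Theorem 1 has a converse. Suppose that some algorithm answers $n$ capped requests with $k=1$ and shift parameter $\varepsilon/4$ in time $\tilde O(dn^{2-\beta})$. The binary search of Theorem 3, run without cryptography, turns it into a $(1+\varepsilon)$-approximate batch search with the same bound. Thus exact search at shifted queries and approximate search admit the same savings in the exponent, up to constant factors in the saving and in $\varepsilon$.

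Rubinstein [23] proved under SETH that for every $\beta>0$ there is an $\varepsilon>0$ for which $(1+\varepsilon)$-approximate bichromatic closest pair in dimension $O(\log n)$ has no $O(n^{2-\beta})$ algorithm. Under the randomized form of SETH, the saving for shifted queries must therefore tend to zero with $\varepsilon$. In this sense, $r/\sqrt{\ln n}$ is the smallest order of standard deviation that permits a fixed polynomial saving.

## 6 Related Work

The two-party problem, its applications and the use of local neighbors to bracket the search come from Shaneck, Kim and Kumar [26]. Their protocol is exact at the original points. It takes quadratic work and also discloses an extended neighbor set.

Feigenbaum et al. [12] observed that an approximation can reveal more than the exact value, and they defined functional privacy. Halevi et al. [16] and Beimel et al. [8] showed that this requirement can make approximation as hard as exact solution. Indyk and Woodruff [18] gave private approximate near neighbor protocols with sublinear communication. Their relaxed definition measures leakage against the set of all approximate near neighbors, which can be the whole database.

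Later systems emphasize speed. SANNS [9] guarantees that nothing is revealed beyond the output of its plaintext approximate algorithm. Servan-Schreiber, Langowski and Devadas [25] use hashing with two non-colluding servers and bound the resulting leakage quantitatively. Our guarantee concerns the output itself, which is distributed as the answer to an exact query. The cryptographic compiler that we use is standard [14, 15, 21].

In low dimension, one can round the query to a grid and tabulate exact answers, as in the bucketing method of [17]. The table grows exponentially with $d$. Reducing the dimension first does not give our guarantee, since a nearest neighbor after projection need not be the answer to the corresponding query on the original records.

Theorem 1 can be read as a smoothed analysis [27] in which the records are unperturbed and many queries share one random vector. Abdullah et al. [1] and Kannan, Shin and Woodruff [19] study a different model, in which low-dimensional records are hidden by independent noise. Panigrahy [22] perturbs queries in order to choose hash buckets for approximate search.

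The principle that a random linear term lets an approximate solver find an exact optimum goes back to the isolation lemma [20] and to Beier and Vöcking [7]. Those arguments separate the best binary solution from the second best by a small gap. Theorem 4 treats arbitrary separated vectors and a gap of order $\sqrt{\ln n}$ standard deviations, where the winner need not be isolated.

Lemma 5 is a small-ball estimate of Sudakov type and is related to the duality of metric entropy [5]. Applying the Santaló inequality to Gaussian test functions follows Artstein-Avidan, Klartag and Milman [4] and Fathi [11]. The sampling step is due to Clarkson and Shor [10], and encoding additive weights in extra coordinates is a standard device. The parts that we believe to be new are the dimension-free count of near ties, the reduction built on it, and its use for private search.

## 7 Conclusion

For Euclidean data with bounded integer coordinates, a shared Gaussian shift makes exact nearest neighbor search at a given radius truly subquadratic for fixed $k$ and $\varepsilon$, in every dimension. It changes the neighbor distances by at most an $\varepsilon$ fraction of that radius. Assuming oblivious transfer, this gives a semi-honest approximate protocol that reveals one exact query per point, and a few more bits per point when no radius is known. Under this notion of privacy, it answers the question about approximate search raised in [26].

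Two problems remain open. Our saving in the exponent is small, and we do not know whether a large approximation factor permits nearly linear work with one exact query per point. We also do not know whether LOF scores or SNN clusters can be approximated in subquadratic time while revealing only the exact scores or clusters of a modified input.
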